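# Frozen Targets: The Regret of Optimistic Tabular Q-Learning with Gradient Target Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well tabular Q-learning with asymmetric gradient target tracking (AGT2-QL) can explore. Park, Lee and Lee proved that it converges for every tracking weight $\beta>0$ under a fixed behavior policy. We show that this guarantee does not extend to $\sqrt T$ regret when the agent acts on its online table, because abandoned actions keep inflated target values.

We consider $T$ episodes without replay, with optimistic initialization, count-based step-sizes that do not overshoot, and nonincreasing bonuses. For fixed $\beta$, every such tuning and $1\le m\le T/12000$, an agent that takes at most $m$ non-greedy actions in expectation has worst-case regret $\Omega(T/\sqrt m)$. Three nonterminal states suffice, with a start state that changes at most twice. For $\varepsilon$-greedy behavior with constant $\varepsilon$, step-sizes $O(1/n)$ and bonuses at least $n^{-1/2}$, we prove regret $\tilde\Omega(T^{H/(H+1)})$ on a deterministic $H$-step problem with one start state. For fixed problem size, both bounds are attained up to logarithms. The tuning that attains them gives $\tilde O(\sqrt T)$ regret with hard targets, soft targets, or symmetric tracking from equal initial tables.

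## 1 Introduction

Deep Q-learning bootstraps from a target network, which is usually copied from the online network [2] or averaged toward it [3]. Park, Lee and Lee [1] proposed to train the target by gradient descent instead. In their asymmetric method, the target regresses on the online values. In their symmetric method, each network bootstraps from the other. For the tabular versions, AGT2-QL and SGT2-QL, they proved almost sure convergence to $Q^*$ for every $\beta>0$.

That analysis assumes independent samples from a fixed behavior policy. Their deep algorithms act $\varepsilon$-greedily on the online network, a case they explicitly leave outside the analysis. Since Q-learning with optimistic bonuses has $\tilde O(\sqrt T)$ regret [4], it is natural to ask whether their tabular theorem can be strengthened to a similar guarantee.

We show that for AGT2-QL it cannot. A gradient step changes the target only at the sampled state-action pair. An optimistic agent tries an action until its online value falls below that of a competitor, and then stops. The target entry lags behind the online entry, so it freezes at a value that is too high. The maximum in the Bellman backup passes this value to earlier states, which keep steering the agent toward it.

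The table lists the resulting worst-case regret, up to logarithms and for fixed problem size. Admissible tunings are defined in Section 4. Start states may vary, except in the lower bound of the third row.

| Target update | Behavior on the online table | Tunings | Best regret |
|---|---|---|---|
| AGT2-QL | greedy | all admissible, $H\ge3$ | $T$ |
| AGT2-QL | $\varepsilon$-greedy, adaptive $\varepsilon$ | all admissible, $H\ge3$ | $T^{2/3}$ |
| AGT2-QL | $\varepsilon$-greedy, constant $\varepsilon$ | admissible, $\alpha_n=O(1/n)$, $b_n\ge n^{-1/2}$, $H\ge2$ | $T^{H/(H+1)}$ |
| hard, soft, or SGT2-QL from equal tables | greedy | tuning (4) | at most $\sqrt T$ |

The first two rows follow from a tight trade-off between regret and the number of non-greedy actions. Its main difficulty is that it must cover every step-size sequence. We show that low regret forces the step-sizes to be small once optimism is small, and that small step-sizes leave a target that few extra samples cannot repair.

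## 2 Related works

AGT2-QL descends from the averaging Q-learning of Lee and He [5], which moves every target entry at every step. As noted in [1], the two differ only in that AGT2-QL moves the sampled entry alone. Asadi et al. [6] also learn the target in function space. Recent work on hard and soft targets treats sample complexity [7], stability [8], and the propagation of stale successor values [9]. We know of no regret analysis of gradient target tracking.

Our model and upper-bound argument follow Jin et al. [4]. The closest negative result we know is due to Rashid et al. [10], who showed that a pessimistically initialized learner can have linear regret if optimism is omitted from action selection. In our examples both tables start optimistic, and the failure comes from the lag between them. Dann et al. [11] analyze $\varepsilon$-greedy exploration without bonuses, with worst-case guarantees that deteriorate with the horizon. The rate $T^{2/3}$ is familiar from explore-then-commit [12]. One step of our proof uses the hot stove effect [13], in which a greedy learner abandons a good but noisy action after bad luck.

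## 3 Preliminaries

### 3.1 Markov decision problem

We consider a finite Markov decision process (MDP) with nonterminal states $\mathcal S$, some terminal states, action sets $\mathcal A(s)\subseteq\mathcal A$, rewards $r(s,a,s')\in[0,1]$, and discount factor $\gamma\in(0,1)$. Transitions are acyclic, and every episode ends within $H$ steps. A *problem* is an MDP together with $T$ start states fixed in advance.

Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$ be the gap of an action. The regret is the expected total shortfall of the discounted returns from $V^*$. By telescoping, it equals

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\sum_{h\ge0}\gamma^h\Delta(s_{t,h},a_{t,h}).$$

The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log T$ and constants. These may depend on $|\mathcal S|,|\mathcal A|,H,\gamma,\beta$ and the constants $K,C$ below, but not on $\varepsilon$, $m$ or $M$.

## 4 Optimistic Q-learning with gradient target tracking

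The online table $Q^A$ and the target table $Q^B$ both start at a constant $q$. Write $V^B(s)=\max_aQ^B(s,a)$, with $V^B=0$ at terminal states. At the $n$th use of $(s,a)$, with reward $r$ and next state $s'$, AGT2-QL performs the simultaneous updates

$$Q^A(s,a)\leftarrow Q^A(s,a)+\alpha_n\{r+b_n+\gamma V^B(s')-Q^A(s,a)\},\tag{1}$$

$$Q^B(s,a)\leftarrow Q^B(s,a)+\beta\alpha_n\{Q^A(s,a)-Q^B(s,a)\}.\tag{2}$$

These are the updates of [1], with a bonus $b_n$ and with step-sizes indexed by visit counts as in [4]. Put $B=\max\{1,\beta\}$.

**Definition 1.** A tuning $(q,(\alpha_n),(b_n))$ is *admissible* if

$$0<B\alpha_n\le1,\qquad b_1\ge b_2\ge\dots\ge0,\qquad (1-\gamma)q\ge1+b_1.\tag{3}$$

The tuning may depend on $T,\gamma,\beta$ and on bounds for the problem size. The step-sizes need not be monotone, and constant step-sizes and zero bonuses are allowed. Unlike [4], we do not clip values, and we initialize above the largest return including bonuses.

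A step is *greedy* if its action maximizes $Q^A(s,\cdot)$, and is a *deviation* otherwise. Let $D$ be the total number of deviations. A *behavior rule* may use the whole history, randomize, and even know the problem. An *$\varepsilon$-greedy rule* takes a uniformly random action with a probability $\varepsilon$ that may depend on the history, and a greedy action otherwise. For constant $\varepsilon$, ties are broken in a fixed order.

**Example.** Take $\alpha_n=\beta=1$, $b_n=0$ and greedy behavior. A state $s$ has two terminating actions, with rewards $1/2$ and $0$. The first use of the second action sets its online value to $0$ and leaves its target at $q>1$. It is never used again, so $V^B(s)=q$ forever. Let the start state offer a move to $s$ with reward $0$, or termination with reward $\gamma$. The move always has online value at least $\gamma q$. The agent therefore loses at least $\gamma/2$ in every episode but at most one.

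## 5 Analysis of regret: lower bounds

The first theorem shows that no admissible tuning removes this effect.

**Theorem 1.** *Let $c=10^{-9}$ and $1\le m\le T/12000$. Fix $\gamma$, $\beta$, an admissible tuning of AGT2-QL, and a behavior rule.*

*(a) There is a problem with $|\mathcal S|,|\mathcal A|,H\le3$, whose start state changes at most twice, on which*

$$\mathbb ED>m\qquad\text{or}\qquad \mathrm{Reg}\ge\frac{c\gamma^4T}{B^2\sqrt m}.$$

*(b) Let $G=1+\lfloor4B\sum_{n\le T}\alpha_n\rfloor$. There is a problem with $|\mathcal S|,H\le2$, $|\mathcal A|\le3$ and a single start state on which*

$$\mathbb ED>m\qquad\text{or}\qquad \mathrm{Reg}\ge\frac{c\gamma T}{BG^{3/2}\sqrt m}.$$

The proof is in Appendix B. Since the rule may know the MDP, the obstacle lies in the update (2) and not in a lack of information.

**Corollary 1.** *For every admissible tuning and all sufficiently large $T$, the following worst-case bounds hold over the problems of Theorem 1.*

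1. *Greedy behavior has regret at least $c\gamma^4T/B^2$.*
2. *Every $\varepsilon$-greedy rule has regret at least $(\gamma/8)(c\gamma^3T/B^2)^{2/3}$.*
3. *If $\alpha_n\le K/n$, every $\varepsilon$-greedy rule has regret $\tilde\Omega(T^{2/3})$ even with a single start state.*

With constant $\varepsilon$, the effect compounds. A frozen target keeps the preceding action attractive for longer. That action is then abandoned at a smaller step-size, so its own target takes longer to repair.

**Theorem 2.** *Fix $H\ge2$, $\gamma$, $\beta$ and $K\ge1$, and let $T$ be sufficiently large. Consider AGT2-QL with an admissible tuning such that $\alpha_n\le K/n$ and $b_n\ge n^{-1/2}$. Let the behavior be $\varepsilon$-greedy with any constant $\varepsilon\in[0,1]$, which may depend on $T$. There is a deterministic $H$-step problem with $H$ nonterminal states, three actions and a single start state on which*

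$$\mathrm{Reg}=\tilde\Omega\big(T^{H/(H+1)}\big).$$

The proof is in Appendix C.

## 6 Analysis of regret: matching upper bounds

Put $K=\max\{\beta,1/\beta\}$ and $\iota=\log(3|\mathcal S||\mathcal A|T^2)$. We use the tuning

$$\alpha_n=\frac{\max\{1,1/\beta\}}{n+K},\qquad b_n=H\sqrt{\frac{K\iota}{n}},\qquad q=\frac{1+b_1}{1-\gamma}.\tag{4}$$

It is admissible and satisfies the hypotheses of Theorem 2.

**Theorem 3.** *With tuning (4) and an integer $1\le M\le T$, the following hold on every problem.*

*(a) Let AGT2-QL pick a maximizer of $Q^B(s,\cdot)$, play it if it has been used fewer than $M$ times, and act greedily otherwise. Then $D\le|\mathcal S||\mathcal A|M$ and $\mathrm{Reg}=\tilde O(T/\sqrt M)$.*

*(b) Let AGT2-QL act uniformly at random on the first $M$ visits to each state, and greedily afterwards. Then $\mathrm{Reg}=\tilde O(M+T/\sqrt M)$.*

*(c) With constant $\varepsilon\in(0,1]$, AGT2-QL has $\mathrm{Reg}=\tilde O(\varepsilon T+\varepsilon^{-(H-1)/2}\sqrt T)$.*

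*(d) Greedy behavior has $\mathrm{Reg}=\tilde O(\sqrt T)$ if (2) is replaced by a copy of the whole table every $C$ steps, or by an average of the whole table with weight $1/C$ at every step. The same holds for SGT2-QL with equal initial tables and the bonus added to both backups.*

The proof is in Appendix D, and its constants can be exponential in $H$. Part (a) matches Theorem 1(a). Part (b) with $M=\lceil T^{2/3}\rceil$ matches Corollary 1, and part (c) with $\varepsilon=T^{-1/(H+1)}$ matches Theorem 2.

Part (a) with $M=T$ also gives a repair: acting greedily on the *target* table restores $\tilde O(\sqrt T)$ regret. Part (d) supports the suggestion in [1] that asymmetry can be inefficient, although SGT2-QL with equal initial tables is simply Q-learning.

## 7 Conclusion

Under admissible tunings, asymmetric gradient tracking with $\varepsilon$-greedy behavior has the worst-case regret exponent of explore-then-commit at best. With constant $\varepsilon$ and the tunings of Theorem 2, its exponent tends to one as the horizon grows. Hard and soft targets avoid both losses.

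These results concern the tabular algorithm without replay. Replay and generalization also move unplayed entries, and we make no claim about them. We have not determined the optimal exponent over all admissible tunings when $\varepsilon$ is constant or when there is a single start state.

## Appendix A: Definitions and basic lemmas

For a fixed pair, let $X_n$ and $Y_n$ be its online and target values after $n$ uses. Let $I_n=r+b_n+\gamma V^B(s')$ be its $n$th input. Then $X_0=Y_0=q$ and

$$X_n=(1-\alpha_n)X_{n-1}+\alpha_nI_n,\qquad Y_n=(1-\beta\alpha_n)Y_{n-1}+\beta\alpha_nX_{n-1}.$$

The weight of $I_i$ in $X_n$ is $\omega_{n,i}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$.

**Lemma 1 (Monotonicity).** *In a deterministic MDP, the sequences $I_n,X_n,Y_n$ are nonincreasing, and $Y_n\ge X_n\ge I_n\ge Q^*(s,a)+b_n$ for $n\ge1$.*

*Proof.* Use induction over time. No target entry has increased so far, so $I_n\le I_{n-1}\le X_{n-1}$. For $n=1$, use $I_1\le1+b_1+\gamma q\le q$ instead. It follows that $I_n\le X_n\le X_{n-1}\le Y_n\le Y_{n-1}$. Finally, $Q^B\ge Q^*$ holds initially and by induction, which gives $I_n\ge Q^*(s,a)+b_n$. ∎

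An *exit* is an action that terminates with a sure reward. Let $x_n(r)$ be the online value of an exit with reward $r$ after $n$ uses. It is at least $r$, is nonincreasing in $n$, and is strictly increasing in $r$ for $n\ge1$.

For the exit with reward $1/2$, write $X_n=1/2+u_n$ and $Y_n=1/2+v_n$. Both sequences are nonincreasing, and

$$b_n\le u_n\le v_n\quad(n\ge1),\qquad x_n(r)\le r+u_n\quad(r\ge1/2).$$

A *link* is an action that leads surely to a nonterminal state $s$ and pays $(1-\gamma)/2$. Its optimal value is $1/2+\gamma(V^*(s)-1/2)$.

A *fork* is a state with three actions:

- action 1, whose optimal value will always be at least $1/2$;
- a *high exit* with reward $\theta$;
- a *low exit* with reward at most $1/8$, which is $0$ unless stated otherwise.

Given a state $s$ with $1/2\le V^*(s)\le1-\ell$, the *$\ell$-root over $s$* is a new fork $o$. Its action 1 is a link to $s$, and its high exit pays $Q^*(o,1)+\gamma\ell/2$. Thus action 1 has gap $\gamma\ell/2$.

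**Lemma 2 (An inflated target attracts the agent).** *In a deterministic MDP, let $o$ be the $\ell$-root over $s$, and let $N\ge1$. Suppose that $V^B(s)\ge V^*(s)+\ell$ at those of the first $N$ uses of $(o,1)$ that occur, and that at least $3N$ greedy steps are taken at $o$. Then $(o,1)$ is used at least $N$ times.*

*Proof.* Suppose it is used fewer than $N$ times, and put $\nu=Q^*(o,1)+\gamma\ell\le1$. Its $n$th input is at least $\nu+b_n$, so its online value is always at least $x_N(\nu)$. Both exits pay less than $\nu$. Hence neither is greedy after it has been used $N$ times. This leaves fewer than $3N$ greedy steps, a contradiction. ∎

**Lemma 3 (Freezing).** *In a deterministic MDP, let $s$ be a fork with $\theta-w\le Q^*(s,1)$ and $\theta+4\ell\le1$, where $w,\ell>0$. Consider a time at which $(s,1)$ has been used $n$ times and at most $M$ deviations have occurred at $s$. For this pair, define*

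$$\Lambda=\sum\{\alpha_j:\ j\le n,\ X_{j-1},X_j\in[\theta,\theta+4\ell)\}.$$

*If $X_n<\theta$, let $\tau$ be the first index with $X_\tau<\theta$, and put $\mu=\alpha_\tau+\dots+\alpha_{\tau+M}$. Otherwise put $\mu=0$. If*

$$B\Lambda\le\tfrac14,\qquad B\mu\le\tfrac14,\qquad B\mu^2w\le\ell,\tag{5}$$

*then $V^B(s)\ge Y_n\ge\theta+\ell$.*

*Proof.* The online value of the high exit is at least $\theta$. So when $\tau$ is defined, every use $j>\tau$ is a deviation, and $n\le\tau+M$.

The value $Y_n$ is a convex combination of $q\ge\theta+4\ell$ and the values $X_{j-1}$, $j\le n$. The weight of $X_{j-1}$ is at most $B\alpha_j$. If $X_{j-1}<\theta+4\ell$, then either $j$ is counted in $\Lambda$ or $j\ge\tau$. These terms have total weight at most $B(\Lambda+\mu)\le1/2$.

The terms below $\theta$ have $j>\tau$, so their weight is at most $B\mu$. Every input is at least $\theta-w$, which gives

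$$(\theta-X_j)^+\le(\theta-X_{j-1})^++\alpha_jw.$$

Hence these terms are at least $\theta-\mu w$. Altogether, $Y_n-\theta\ge2\ell-B\mu^2w\ge\ell$. ∎

## Appendix B: Proof of Theorem 1 and Corollary 1

Put $M=\lceil32m\rceil$ and $N=\lfloor T/10\rfloor$. Then $M\le33m$, $N\ge T/11$ and $33M\le N$. In each part we will choose numbers $0<\ell\le w\le1/(92\sqrt M)$. We suppose, for a contradiction, that every problem constructed below satisfies

$$\mathbb ED\le m,\qquad \mathrm{Reg}<\gamma N\ell/32.\tag{6}$$

Markov's inequality then gives $\mathbb P(D\le M)\ge31/32$. In particular, (6) fails if the link of an $\ell$-root is used at least $N$ times whenever $D\le M$.

### B.1 Consequences of low regret

**Step 1: optimism must vanish.** We claim that

$$v_N<\ell.\tag{7}$$

Let $z$ be a state whose only action is an exit with reward $1/2$. Start every episode at the $\ell$-root over $z$. If $v_N\ge\ell$, then $V^B(z)\ge1/2+\ell$ at the first $N$ visits to $z$. On $\{D\le M\}$, the root takes at least $T-M\ge3N$ greedy steps. Lemma 2 then contradicts (6).

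**Step 2: optimism must cover the noise.** Put $\sigma_n^2=\sum_{i=1}^n\omega_{n,i}^2$. Call $n\in[1,4N)$ *exposed* if $\sigma_n>4(u_n+\ell)$. We claim that fewer than $32M$ indices are exposed.

Consider a single fork with $\theta=1/2-\ell$, whose action 1 terminates with reward $0$ or $1$ with equal probability. Draw these rewards in advance. For action 1,

$$X_n=\tfrac12+u_n+Z_n,\qquad Z_n=\tfrac12\sum_{i=1}^n\omega_{n,i}\xi_i,$$

where the $\xi_i$ are independent uniform signs. We have $\mathbb EZ_n^2=\sigma_n^2/4$ and $\mathbb EZ_n^4\le3(\mathbb EZ_n^2)^2$. For exposed $n$, the Paley–Zygmund inequality and symmetry give

$$\mathbb P(X_n<\theta)\ge\mathbb P(Z_n\le-\sigma_n/4)\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.$$

Suppose there are $32M$ exposed indices. Fix that many, and let $W$ count those with $X_n<\theta$. Then

$$3M\le\mathbb EW\le M+32M\,\mathbb P(W>M).$$

So $\mathbb P(W>M)\ge1/16$, and the event $\{W>M,\ D\le M\}$ has probability at least $1/32$. On this event, action 1 is used fewer than $4N$ times, since $4N$ uses would include $W$ deviations. Both exits have gap at least $\ell$. Therefore $\mathrm{Reg}\ge(T-4N)\ell/32$, contradicting (6).

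**Step 3: small optimism forces small step-sizes.** We claim that

$$1\le n\le3N\ \text{ and }\ u_n\le w\quad\Longrightarrow\quad\alpha_n+\dots+\alpha_{n+M}\le92w\sqrt M.\tag{8}$$

By Step 2, some $k\in[n+M,n+33M)$ is not exposed. For this $k$, we have $\sigma_k\le4(u_k+\ell)\le8w$. By Cauchy–Schwarz,

$$1-e^{-(\alpha_n+\dots+\alpha_{n+M})}\le1-\prod_{i=n}^k(1-\alpha_i)=\sum_{i=n}^k\omega_{k,i}\le8w\sqrt{33M}\le46w\sqrt M.$$

The last quantity is at most $1/2$. Since $-\log(1-x)\le2x$ on $[0,1/2]$, (8) follows.

### B.2 Proof of part (a)

Choose

$$w=\frac{\gamma}{1500B\sqrt M},\qquad g=\frac{\gamma^2w}{8},\qquad\ell=\frac{g}{32B}.$$

The bound in (8) is then at most $\gamma/(16B)$. We will make the input of one action drop suddenly, just when its step-sizes are known to be small.

**Step 4: the problem.** Let $n_1$ be the largest $n\ge1$ with $b_n+\gamma v_{n-1}\ge\gamma w$. The left side is nonincreasing in $n$. It is at least $\gamma/2$ at $n=1$, and below $2\ell<\gamma w$ at $n=N+1$ by (7). Hence $1\le n_1\le N$. Maximality and $b_{n_1+1}\le v_{n_1}$ give

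$$u_{n_1}\le v_{n_1}<w,\qquad b_{n_1+1}\le\frac{\gamma w}{1+\gamma}\le\gamma w-4g.\tag{9}$$

Take $z$ as in Step 1. Let $s$ be a fork whose action 1 is a link to $z$, and choose

$$\theta\in[\,1/2+\gamma w-2g,\ 1/2+\gamma w-g\,].$$

Then $Q^*(s,1)=1/2$ and $V^*(s)=\theta$. Let $o$ be the $\ell$-root over $s$. From now on, $X_n$ and $I_n$ refer to $(s,1)$.

As long as $z$ is entered only through $(s,1)$, we have $I_n=1/2+b_n+\gamma v_{n-1}$, whatever the behavior and the exit rewards at $s$. Let $x$ be the resulting value of $X_{n_1}$. By Lemma 1 and $I_1<q$,

$$\theta+g\le1/2+\gamma w\le x<q.$$

Choose $\theta$ and the low reward at $s$ so that $x_k(r)\ne x$ for both rewards $r$ and all $k\ge0$. This excludes only countably many values. Let $J$ count the pairs $(r,k)$, with $r$ one of these two rewards, such that $x_k(r)>x$. Since $x_N(\theta)<\theta+\ell<x$, we have $J\le2N$.

The start states form three phases:

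1. The first $t_1=n_1+J+M\le4N$ episodes start at $s$.
2. The next $N$ episodes start at $z$.
3. The remaining episodes, at least $5N$ of them, start at $o$.

**Step 5: the count after the first phase.** Work on $\{D\le M\}$. Let $n_2$ be the number of uses of $(s,1)$ in the first phase. We claim that $n_1\le n_2\le n_1+M$.

If $n_2<n_1$, then $Q^A(s,1)\ge x$ throughout the phase, so at most $J$ uses of the exits are greedy. This gives $t_1\le n_2+J+M<t_1$, which is impossible.

If $n_2>n_1+M$, one of the uses $n_1+1,\dots,n_1+M+1$ is greedy. At that time both exits have online value at most $x$, so together they have been used at least $J$ times. This gives $n_2\le t_1-J=n_1+M$, again a contradiction.

**Step 6: the target freezes.** After the second phase, $V^B(z)<1/2+\ell$. By (9), every use $j>n_2$ therefore has

$$I_j\le1/2+\gamma w-4g+\ell\le\theta-g.\tag{10}$$

Consider one of the first $N$ uses of $(o,1)$. At that time, $(s,1)$ has been used at most $n_1+M+N\le3N$ times. We check (5).

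Every index $j$ counted in $\Lambda$ exceeds $n_1$, because $X_{n_1}\ge\theta+g\ge\theta+4\ell$. Those with $j\le n_2$ contribute at most $\gamma/(16B)$, by (8) and (9). For the others, (10) gives $X_{j-1}-X_j\ge g\alpha_j$. Their decrements total at most $4\ell$, so they contribute at most $4\ell/g=1/(8B)$. Thus $B\Lambda\le1/4$.

If $\tau$ is defined, then $n_1<\tau\le3N$ and $u_\tau<w$. By (8), $\mu\le\gamma/(16B)$. Hence $B\mu\le1/4$ and $B\mu^2w\le\gamma^2w/(256B)=\ell$.

Lemma 3 gives $V^B(s)\ge V^*(s)+\ell$. The root takes at least $5N-M\ge3N$ greedy steps, so Lemma 2 contradicts (6). Finally,

$$\frac{\gamma N\ell}{32}=\frac{\gamma^4N}{32\cdot256\cdot1500\,B^2\sqrt M}\ge\frac{c\gamma^4T}{B^2\sqrt m}.$$

This proves part (a). ∎

### B.3 Proof of part (b)

Choose $w=1/(400B\sqrt{GM})$ and $\ell=w/(8G)$. Let $s$ be a fork whose action 1 is an exit with reward $1/2$, so that $X_n=1/2+u_n$.

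Divide $[1/2+w/2,\,1/2+w)$ into $G$ bands of width $4\ell$. Each index $j\le T$ contributes to $\Lambda$ for at most one band. So some band $[\theta,\theta+4\ell)$ has $\Lambda\le1/(4B)$. Give the high exit this reward $\theta$, and start every episode at the $\ell$-root over $s$.

If $\tau$ is defined, then $u_\tau<w$, and $\tau\le N$ by (7). Thus (8) gives $\mu\le1/(4B\sqrt G)$, and (5) holds. On $\{D\le M\}$, Lemmas 3 and 2 again contradict (6). Since $\gamma N\ell/32\ge c\gamma T/(BG^{3/2}\sqrt m)$, part (b) follows. ∎

### B.4 Proof of Corollary 1

For the first claim, take $m=1$.

In every problem above, each state with several actions is a fork, reached at step $0$ or $1$ of an episode. Its low exit has gap at least $3/8$. A uniformly random step there costs at least $\gamma/8$ in expectation. So every $\varepsilon$-greedy rule satisfies $\mathrm{Reg}\ge\gamma\,\mathbb ED/8$.

The second claim follows from part (a) with $m=(c\gamma^3T/B^2)^{2/3}$. The third follows from part (b) with $m=T^{2/3}$, because $G=O(\log T)$. ∎

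## Appendix C: Proof of Theorem 2

We use a chain of forks $s_1,\dots,s_H$ with start state $s_H$. Action 1 at $s_1$ is an exit with reward $1/2$. For $h>1$, action 1 at $s_h$ is a link to $s_{h-1}$.

The low exit at $s_H$ gives $\mathrm{Reg}\ge\varepsilon T/6$. If $\varepsilon\ge T^{-1/(H+1)}$, this proves the theorem, with every high reward set to $1/2$. Assume from now on that $\varepsilon<T^{-1/(H+1)}$.

**Step 1: parameters.** Define

$$G=\lceil16HBK(1+\log T)\rceil,\qquad L=16HKBG,$$

$$N_{H-1}=\lfloor T/6\rfloor,\qquad N_{h-1}=\lceil L(1+\varepsilon N_h)\rceil\quad(1\le h<H).$$

For large $T$ we have $L\varepsilon\le1/2$, and hence

$$N_0\le4L+(L\varepsilon)^{H-1}T=\tilde O(T^{2/(H+1)}).\tag{11}$$

Put $w_1=1/(4\sqrt{N_0})$, $\ell_h=w_h/(4G)$ and $w_{h+1}=\gamma\ell_h$.

Give each state its own sequence of exploration coins and random actions. The part of the chain from $s_h$ downward is entered only through $s_h$. Its evolution, indexed by visits to $s_h$, therefore does not depend on the states above it. Likewise, the sequence $(X_n)$ of $(s_h,1)$ does not depend on the exit rewards at $s_h$.

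**Step 2: induction along the chain.** We choose the high rewards at $s_1,\dots,s_{H-1}$ in order. We maintain $1/2\le Q^*(s_h,1)\le3/4-w_h$, together with the following property.

$(P_h)$ With probability at least $1-h/(2H)$, we have $V^B(s_h)\ge V^*(s_h)+\ell_h$ at each of the first $N_h$ visits to $s_h$.

Outside an event of probability at most $(h-1)/(2H)$, the pair $(s_h,1)$ satisfies

$$X_n\ge Q^*(s_h,1)+w_h\qquad(n\le N_{h-1}).\tag{12}$$

For $h=1$, this follows from Lemma 1 and $b_n\ge n^{-1/2}$. For $h>1$, it follows from $(P_{h-1})$ and $X_n\ge I_n$.

Divide $[Q^*(s_h,1),\,Q^*(s_h,1)+w_h)$ into $G$ bands of width $4\ell_h$. Compute $\Lambda$ for each band over the first $T$ terms of $(X_n)$. These values sum to at most $K(1+\log T)$, so at most $G/(4H)$ of them exceed $1/(4B)$. By averaging, some fixed band $[\theta,\theta+4\ell_h)$ has

$$\mathbb P(B\Lambda>1/4)\le1/(4H).$$

Give the high exit at $s_h$ the reward $\theta$. Then $V^*(s_h)=\theta$ and $\theta+\ell_h\le3/4$, which maintains the bound on $Q^*(s_{h+1},1)$.

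By Markov's inequality, with probability at least $1-1/(4H)$, the first $N_h$ visits to $s_h$ contain at most $M=\lfloor4H\varepsilon N_h\rfloor$ random steps. Under (12), we have $\tau>N_{h-1}$ whenever $\tau$ is defined. Therefore

$$\mu\le\frac{K(M+1)}{N_{h-1}}\le\frac{4HK}{L}=\frac1{4BG}.$$

So (5) holds with $w=w_h$ and $\ell=\ell_h$. Lemma 3 and a union bound give $(P_h)$.

**Step 3: regret.** Let $s_H$ be the $\ell_{H-1}$-root over $s_{H-1}$. The event in $(P_{H-1})$ has probability at least $1/2$. With probability at least $1-2\varepsilon\ge3/4$, the root takes at least $T/2\ge3N_{H-1}$ greedy steps. By Lemma 2 and (11),

$$\mathrm{Reg}\ge\frac14N_{H-1}\frac{\gamma\ell_{H-1}}2=\tilde\Omega\big(T/\sqrt{N_0}\big)=\tilde\Omega\big(T^{H/(H+1)}\big).\qquad∎$$

## Appendix D: Proof of Theorem 3

In SGT2-QL with equal initial tables, the two updates coincide and the coupling term vanishes. That algorithm is therefore covered by part (d) with $Q^B=Q^A$ throughout.

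Write $\lesssim$ for an inequality up to the factors hidden in $\tilde O$. In parts (c) and (d), set $M=T$. Let $\lambda=\varepsilon^{-1/2}$ in part (c) and $\lambda=1$ otherwise. Define

$$f_h(n)=\lambda^{h-1}n^{-1/2}+M^{-1/2}.$$

Then $f_h$ is nonincreasing and $\sum_{i\le k}f_h(i)\le2kf_h(k)$. Consequently, for any $k$ distinct triples $(s,a,n)$ with $n\ge0$,

$$\sum f_h(n+1)\lesssim kf_h(k).\tag{13}$$

**Step 1: weights and concentration.** Both $\alpha_n$ and $\beta\alpha_n$ have the form $k/(n+K)$ with $1\le k\le K$. Moreover,

$$\prod_{j=i+1}^n\Big(1-\frac{k}{j+K}\Big)\le\frac{i+K}{n+K}.$$

So after $n$ updates of either recursion, every weight is at most $K/(n+1)$. This includes the weight $\omega_{n,0}$ of the initial value.

For each pair, draw its transitions in advance and put $\xi_i=r_i+\gamma V^*(s_i')-Q^*(s,a)$. These variables are independent and centered, with range at most $H$. Hoeffding's inequality gives

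$$\mathbb P\Big(\Big|\sum_{i=1}^n\omega_{n,i}\xi_i\Big|>b_n\Big)\le2e^{-2\iota}.$$

In parts (b) and (c), divide the first $M$ visits to each state into blocks of length $\kappa=\lceil|\mathcal A|\iota\lambda^2\rceil$. A complete block misses a given action with probability at most $e^{-\iota}$.

By a union bound, with probability at least $1-1/T$, all the concentration bounds for $n\le T$ hold and no complete block misses an action. The complementary event contributes at most $H^2$ to the regret. We work on the good event.

**Step 2: optimism.** Call a transition into $s'$ an *arrival*. Its *error* is $V^B(s')-V^*(s')$, evaluated when it is used in (1). If $e_i$ is the error of the $i$th transition from $(s,a)$, then

$$X_n-Q^*(s,a)=\omega_{n,0}\big(q-Q^*(s,a)\big)+\sum_{i=1}^n\omega_{n,i}(\xi_i+b_i+\gamma e_i).\tag{14}$$

We have $q-Q^*(s,a)\ge b_n$ and $b_i\ge b_n$, and the weights sum to one. Also, every target entry is a convex combination of past values of its online entry. Induction over time therefore gives $Q^A,Q^B\ge Q^*$. By (3), all entries and inputs lie in $[0,q]$.

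**Step 3: induction over levels.** The *level* of a state is the largest number of steps that can remain from it. We prove the following statements for $h=1,\dots,H$.

(i) For every pair at level at most $h$, we have $X_n-Q^*(s,a)\lesssim f_h(n+1)$. For AGT2-QL, the same holds for $Y_n$.

(ii) The errors of any $k\ge1$ arrivals at levels at most $h$ sum to $\lesssim kf_{h+1}(k)$.

Statement (ii) is trivial at level zero. Suppose it holds at level $h-1$. For $n\ge1$, (14) and the weight bounds give

$$X_n-Q^*(s,a)\lesssim\frac1{n+1}+\frac1{\sqrt n}+\frac1n\cdot nf_h(n)\lesssim f_h(n+1).$$

The case $n=0$ holds because $q\lesssim1$. Averaging these bounds with weights at most $K/(n+1)$ gives the bound for $Y_n$. This proves (i).

To prove (ii), consider an arrival at a nonterminal state $s$, and treat the parts separately.

*Part (a).* Let $a$ be the chosen maximizer of $Q^B(s,\cdot)$, and let $n$ be its count. The error is at most $Q^B(s,a)-Q^*(s,a)\lesssim f_h(n+1)$. If $n\ge M$, this is $\lesssim M^{-1/2}$. Otherwise $a$ is played, so different arrivals of this kind give different triples $(s,a,n)$. Now apply (13).

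*Parts (b) and (c).* At the $j$th visit to $s$, the count $n$ of every action satisfies $n+1\ge\min\{j,M\}/\kappa$. By (i), the error is $\lesssim f_{h+1}(j)$. Different arrivals give different pairs $(s,j)$, so the errors sum as in (13).

*Part (d).* Let $a$ be the greedy action taken at $s$, with count $n$. The error is at most

$$X_n-Q^*(s,a)+\|Q^B-Q^A\|_\infty.$$

The first terms sum by (13). For both hard and soft updates, summing the second terms over all time steps $t$ gives

$$\sum_t\|Q_t^B-Q_t^A\|_\infty\le C\sum_t\|Q_{t+1}^A-Q_t^A\|_\infty\le C|\mathcal S||\mathcal A|\,q\sum_{n\le T}\alpha_n\lesssim1.$$

Indeed, an online increment affects a hard target's lag for at most $C$ steps, and its effect on a soft target's lag decays by the factor $1-1/C$ per step. This proves (ii).

**Step 4: regret.** If $a$ maximizes either table $Q$ at $s$, optimism gives $\Delta(s,a)\le Q(s,a)-Q^*(s,a)$. By (i) and (13), such steps contribute

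$$\lesssim Tf_H(T)=\lambda^{H-1}\sqrt T+T/\sqrt M.$$

The remaining steps are random, and each has gap at most $H$. There are at most $|\mathcal S|M$ of them in part (b), and at most $\varepsilon HT$ in expectation in part (c). In part (a), each pair is played as a deviation at most $M$ times, so $D\le|\mathcal S||\mathcal A|M$. The four claims follow. ∎
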